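# MARC: The Optimal Rollout Cost of Reinforcement Learning with Co-Evolved Curricula

Claude

*Autonomous unpublished manuscript*

## Abstract

Difficulty-aware reinforcement learning spends its rollouts on prompts that the current policy can learn from. Because difficulty changes during training, recent methods let their estimates evolve with the policy. We determine how much this can gain. Consider $N$ prompts and a policy with bounded scores, and suppose that a common direction lowers the difficulty of every medium prompt at rate $\gamma$. If prompts are chosen in $k$ batches, the number of rollouts needed to train one policy that solves every prompt with fixed high probability is

$$\widetilde\Theta\Big(\frac{N}{\gamma^2k^2}+\frac{N}{\gamma^{2/3}}+\frac1{\gamma^2}\Big).$$

In the worst case, static difficulty labels are therefore no better than uniform sampling. The cost of a stale curriculum falls with the square of the number of refreshes, and the gain ends by $k=\gamma^{-2/3}$. Our algorithm, MARC, attains this rate from binary rewards and policy scores, without convexity or a curvature bound. The lower bound holds even for log-concave pass rates and exact difficulty values.

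## 1 Introduction

Reinforcement learning (RL) with verifiable rewards pays for every rollout, and a rollout teaches little when its prompt is always solved or never solved. Difficulty-aware methods therefore estimate each prompt's failure rate and choose prompts accordingly [2, 3]. Zhou et al. [1] observed that these estimates decay as the policy drifts. Their method, DARE, lets the estimates co-evolve with the policy and keeps some easy prompts in training to guard against forgetting.

Their experiments raise three questions. ❶ *How much can co-evolution gain?* It might save a constant factor, or it might change the rate. ❷ *How often must the curriculum be refreshed?* Fixed labels and constant re-estimation are two extremes. ❸ *What does it cost to keep solved prompts solved?* Progress on one prompt can break another that is no longer being sampled.

We answer all three in a model that allows general differentiable policies. The optimal learner is MARC (**M**omentum with **A**udits and **R**efreshed **C**urricula). In each epoch it follows a momentum direction, trains on a frozen curriculum, and occasionally audits all prompts. The epoch either improves the policy or yields a correction to the momentum, so even an epoch that causes forgetting makes progress.

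We make four contributions:

① **A lower bound for every curriculum.** It does not depend on how difficulty is estimated (Theorem 2.1).

② **A way to learn from stale estimates.** We turn forgetting into a quantitative correction of the search direction (Proposition 3.2).

③ **The optimal trade-off between refreshes and rollouts.** The bounds match up to logarithms for all $N$, all $k$ and all small $\gamma$ (Theorem 4.2). To our knowledge, the dependence on $k$ is new even for convex losses.

④ **Acceleration without convexity.** For convex losses, exact function values and unrestricted $k$, the last two terms of our rate are due to Carmon et al. [8] and Asi et al. [9]. We attain them for nonconvex difficulties observed through rollouts.

## 2 Preliminary Investigation

**Setting.** There are $N$ prompts, a finite set of responses and a binary verifier $r$. The policy $\pi_\theta(o\mid q)>0$ is continuously differentiable in $\theta\in\mathbb R^p$, and training starts at $\theta=0$. The *difficulty* of prompt $q$ is

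$$d_q(\theta)=\Pr_{o\sim\pi_\theta(\cdot\mid q)}[r(q,o)=0].$$

A *rollout* at $(q,\theta)$ draws a response and returns its reward and its score $\nabla_\theta\log\pi_\theta(o\mid q)$.

Fix $\varepsilon\in(0,1/4]$. A prompt is *easy* at $\theta$ if $d_q(\theta)<\varepsilon/2$, *hard* if $d_q(\theta)>1-\varepsilon/2$, and *medium* otherwise. A parameter *masters* the prompts if $\max_q d_q(\theta)\le\varepsilon$. We assume:

- **(A1)** Every score has Euclidean norm at most $1$. In particular, $\|\nabla d_q\|\le1$.
- **(A2)** $d_q(0)\le1-\varepsilon$ for every $q$.
- **(A3)** For known $\gamma\in(0,\varepsilon/128]$ and $\alpha\ge0$, there is an unknown $u$ with $\|u\|\le1$ such that
$$\langle\nabla d_q(\theta),\,u-\alpha\theta\rangle\le-\gamma\qquad\text{whenever $q$ is medium at }\theta.$$

For $\alpha=0$, (A3) says exactly that no convex combination of gradients of medium prompts, taken at any parameters, has norm below $\gamma$. Two standard models satisfy (A3).

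*Separable verifiers.* Let $\pi_\theta\propto\pi_0e^{\langle\theta,\varphi\rangle}$ with $\|\varphi\|\le1/2$. Suppose a unit vector $u$ scores each correct response at least $\gamma_0$ above each wrong response to the same prompt. Since
$$\nabla d_q=d_q(1-d_q)\big(\mathbb E[\varphi\mid\text{wrong}]-\mathbb E[\varphi\mid\text{correct}]\big),$$
(A3) holds with $\alpha=0$ and $\gamma\le\varepsilon\gamma_0/4$. A prompt may have many correct responses.

*Log-concave pass rates.* Suppose each $\log(1-d_q)$ is concave, and some $\theta^*$ of norm at most $R$ has all $d_q(\theta^*)\le\varepsilon/4$. The tangent inequality gives (A3) with $u=\theta^*/R$, $\alpha=1/R$ and $\gamma\le\varepsilon^2/(8R)$.

**Curricula.** A *$k$-epoch learner* begins each of at most $k$ epochs by writing a list of prompts, using everything it has seen. It then performs rollouts on that list in order, choosing each $\theta$ adaptively. It may abandon the list at any time to start the next epoch. At the end it outputs one parameter. Sampling from a distribution that is updated once per epoch is a special case.

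Let $Q(N,\gamma,k)$ be the least rollout budget with which such a learner masters every instance with probability at least $3/4$. The learner must keep $\theta$ in a ball whose radius may depend on $N,\gamma,k,\varepsilon$, but not on the dimension.

**Theorem 2.1 (Cost of stale curricula; proof in Appendix B).** *Let $M=\varepsilon^2/(4000\gamma^2)$. For an absolute constant $c>0$,*
$$Q(N,\gamma,k)\ge c\big(NM/k^2+NM^{1/3}+M\big).$$
*This holds for $\alpha=0$ and log-concave pass rates, even if each rollout returns $d_q(\theta)$ and $\nabla d_q(\theta)$ exactly. If $(4k)^3\le M$, the bound $cNM/k^2$ also holds when every epoch opens with a free look at all $N$ exact difficulties, at one parameter of the learner's choice.*

We draw three conclusions about the worst case. ❶ **Static labels cost order $N/\gamma^2$, however accurate they are.** ❷ **A better estimator cannot replace more refreshes.** The first term survives perfect estimates at every refresh. ❸ **Watching for forgetting has an unavoidable price.** Even a fully adaptive learner needs an average of order $\gamma^{-2/3}$ rollouts per prompt.

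## 3 Method

MARC has one tuning parameter $b\in[\gamma^{1/3},1/8]$. A smaller $b$ gives more epochs and fewer audits. For a large absolute constant $C$, set

$$\beta=\lceil(C/\varepsilon)\log(N/\gamma)\rceil,\qquad\rho=1/\beta,\qquad K=10\beta^3+1.$$

We write $\mathrm{negl}$ for any quantity of size at most $C'(N\beta/\gamma)^{C'}e^{-\varepsilon\beta/4}$, where $C'$ is absolute and independent of $C$. Increasing $C$ makes such a quantity smaller than any fixed power of $\gamma/N$.

The state is a parameter $x$ and a momentum $v$ with $\|v\|\le1$. Both start at zero. Appendix E summarizes the algorithm.

### 3.1 Difficulty Estimation and Data Selection

A *group* consists of $K$ independent rollouts at one pair $(q,\theta)$. Its failure fraction is $D_q(\theta)$, and its *total score* is the sum of its scores. A *sweep* draws one group for every prompt. It is *accurate* if $|D_q(\theta)-d_q(\theta)|<\rho$ for all $q$.

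Each training epoch starts with estimates $\hat d_q$ from a sweep at $x$. If $\max_q\hat d_q\le\varepsilon-\rho$, MARC outputs $x$. Otherwise it freezes

$$\ell_q=\max\{\hat d_q,\,3\varepsilon/4\},\qquad Z=\sum_qe^{\beta\ell_q},\qquad\mu(q)=e^{\beta\ell_q}/Z.$$

The distribution $\mu$ is the curriculum for the epoch. We measure progress by

$$\Phi(\theta)=\sum_q\mathbb E\,e^{\beta D_q(\theta)}.$$

### 3.2 Training Signals Under Policy Drift

The curriculum represents $\Phi$ well only while no prompt has become much harder than its frozen level. Call $\theta$ *safe* if $d_q(\theta)\le\ell_q+6\rho$ for all $q$. We use two signals.

**Curriculum loss.** Put $h_q(z)=\exp(\min\{\beta(z-\ell_q),7\})$ and
$$U(\theta)=\sum_q\mu(q)\,\mathbb E\,h_q(D_q(\theta)).$$
Draw $q\sim\mu$ and one group, and let $g^U$ be $h_q(D_q)$ times its total score. Then $\mathbb Eg^U=\nabla U$ and $\|g^U\|\le e^7K$.

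**Forgetting alarm.** In a sweep, prompt $q$ raises an *alarm* if $D_q>\ell_q+2\rho$. Let $a_q(\theta)$ be the probability of this event, and put
$$A(\theta)=1-\prod_q(1-a_q(\theta)).$$
An *audit* performs one sweep. If exactly one prompt raises an alarm, $g^A$ is that prompt's total score. Otherwise $g^A=0$. By independence across prompts,
$$\mathbb Eg^A=\sum_q\nabla a_q\prod_{q'\ne q}(1-a_{q'})=\nabla A.$$
Moreover $\|g^A\|\le K$, with no factor of $N$.

Call the start of an epoch *admissible* if $\alpha\|x\|\le2$, $\Phi(x)\le\Phi(0)$, the sweep at $x$ was accurate, and the stopping test failed. Write $f(\theta)=u-\alpha\theta$.

**Proposition 3.1 (Signals from stale estimates; proof in Appendix C).** *After an admissible start:*

*(a) $1/3\le\Phi(x)/Z\le6$. Also $U\le\Phi/Z$ everywhere, and $U\ge\Phi/Z-\mathrm{negl}$ at safe points, including $x$.*

*(b) $A(x)\le\mathrm{negl}$. If $d_q(\theta)\ge\ell_q+3\rho$ for some $q$, then $A(\theta)\ge1-\mathrm{negl}$.*

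*(c) Wherever $\alpha\|\theta\|\le2$, both $\langle\nabla A,f\rangle$ and $\langle\nabla U,f\rangle$ are at most $\mathrm{negl}$. If $\theta$ is also safe, then $\langle\nabla U,f\rangle\le-\gamma U+\mathrm{negl}$.*

### 3.3 Policy Optimization

The epoch trains on $V=U/b^2+8A$. This weighting resolves $U$ to accuracy $b^2$ but resolves $A$ only to constant accuracy, which allows audits to be rare. Set

$$T=64b^2/\gamma,\qquad S=1600K/b^2,\qquad n=\lceil(100\,bTS)^2\rceil,\qquad\Delta=T/n.$$

**Trial.** Start from $x(0)=x$ and $w_1=0$. During step $i\le n$, which covers times $[(i-1)\Delta,i\Delta]$, follow
$$\dot x(t)=v+w_i-\alpha x(t).$$
At a uniformly random time in the step, draw
$$g_i=g^U/b^2+8\,\xi_i\,g^A/b^4,\qquad\xi_i\sim\mathrm{Bernoulli}(b^4).$$
The audit is performed only if $\xi_i=1$. Given the past, $g_i$ is unbiased for the average of $\nabla V$ over the step, and $\mathbb E\|g_i\|^2\le S^2$. Update
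$$w_{i+1}=\Pi_b\Big(w_i-\frac{b}{S\sqrt n}\,g_i\Big),$$
where $\Pi_b$ projects onto the ball of radius $b$. Write $x_i=x(i\Delta)$ and $\hat J_j=\Delta\sum_{i\le j}g_i$.

**Review.** Let $y_i=(U(x_i)-U(x))/b^2$. A *probe* of index $i$ does two things:

- It forms an estimate $\hat y_i$ by averaging $h_q(D_q)$ over $\lceil8e^{14}\beta/b^4\rceil$ groups at each of $x_i$ and $x$, with prompts drawn independently from $\mu$.
- It performs a sweep at $x_i$ and *flags* $i$ if some $D_q>\ell_q+4\rho$.

Probe $n$ and $\beta$ independent uniform indices in $\{1,\dots,n\}$. Then apply the first rule that fits.

1. Some probe has $\hat y_i<-2$. Set $\hat y_0=0$ and bisect between $0$ and $i$, probing each midpoint, to find $j$ with $\hat y_{j-1}\ge-2>\hat y_j$. If $j$ is not flagged, *move* to $j$. If it is flagged, *correct* at $j$.
2. Some probed $j$ is flagged. *Correct* at $j$.
3. Otherwise, *correct* at $j=n$.

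**Update.** A move sets $x\leftarrow x_j$ and keeps $v$. A correction keeps $x$, draws an independent copy $\hat J'_j$ of $\hat J_j$ along the stored path, and sets
$$v\leftarrow\Pi_1(v-\lambda\hat J'_j),\qquad\lambda=\frac{b}{\max\{\|\hat J_j\|,\,1/b\}}.$$
The epoch closes with a sweep at the resulting $x$.

**Proposition 3.2 (Progress in every epoch; proof in Appendix C).** *Let $W=2\log\Phi(x)+\frac12\|v-u\|^2$, and let $W'$ be its value after the epoch. Given an admissible start, there is an event $G$ of probability $1-\mathrm{negl}$ on which $\Phi(x)$ does not increase, and*
$$\mathbb E[(W'-W)\mathbf 1_G]\le-b^2/5.$$

## 4 Main Results

### 4.1 Rollout Complexity

**Theorem 4.1 (Proof in Appendix D).** *Under (A1)–(A3), for each $b\in[\gamma^{1/3},1/8]$, MARC masters the prompts with probability at least $3/4$ within $201\beta/b^2$ epochs and*
$$O\big(\beta^{10}(Nb^4+1)/\gamma^2\big)$$
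*rollouts.*

**Theorem 4.2 (Optimal trade-off; proof in Appendix D).** *Fix $\varepsilon\in(0,1/4]$. For all $N,k\ge1$ and $\gamma\le\varepsilon/128$,*
$$c_\varepsilon\le\frac{Q(N,\gamma,k)}{N\gamma^{-2}k^{-2}+N\gamma^{-2/3}+\gamma^{-2}}\le C_\varepsilon\log^{12}(N/\gamma),$$
*where $c_\varepsilon,C_\varepsilon>0$ depend only on $\varepsilon$.*

| Curriculum | Epochs | Optimal rollouts, up to logarithms |
|---|---|---|
| Uniform, or set once from the base policy | $O(1)$ | $N/\gamma^2$ |
| Periodically refreshed | $k\le\gamma^{-2/3}$ | $N/(\gamma^2k^2)+1/\gamma^2$ |
| Fully co-evolved | unlimited | $N/\gamma^{2/3}+1/\gamma^2$ |

**Co-evolution reduces the cost per prompt to its cube root.** For $N\ge\gamma^{-4/3}$, that cost falls from $\gamma^{-2}$ under a static curriculum to $\gamma^{-2/3}$ under a co-evolved one.

### 4.2 Scope of the Results

The results are worst-case statements under (A3), which we do not claim for any particular language model. The constants and logarithms are not optimized, and the upper bound is polynomial in $1/\varepsilon$. The lower-bound instances have bounded scores but large curvature, and they use the requirement that the output be a single policy.

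On those instances, re-scoring a stored response reveals no more than an exact query. Theorem 2.1 therefore covers importance-sampling methods when each re-scoring counts as an entry of the list. Its last clause covers free re-scoring at one parameter per refresh. Unlimited free re-scoring is outside the model.

## 5 Conclusion

We determined the rollout cost of mastering a set of prompts as a function of how often the curriculum can respond to the policy. Refreshing gives a quadratic gain until the cost of detecting forgetting, or of learning a single prompt, takes over. A frozen curriculum with rare audits and momentum corrections attains the whole trade-off.

## Appendix A. Related Works

**Difficulty Estimation and Forgetting.** Prompt difficulty has been tracked by embeddings [2], Bayesian updates [3], Kalman filters [4] and importance sampling [1]. Forgetting within the training set is documented in [5, 6], and periodic retesting of solved prompts appears in [5, 7]. Our audits are a form of such retesting. The guarantee in [1] concerns one difficulty estimate, whereas ours concerns the total cost of training.

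**Minimizing the Largest Loss.** For $N$ convex $1$-Lipschitz functions on the unit ball and accuracy $\gamma$, Carmon et al. [8] proved the lower bound $\Omega(N\gamma^{-2/3})$ and introduced an accelerated method based on sampling from stale weights. Asi et al. [9] improved the upper bound to $\widetilde O(N\gamma^{-2/3}+\gamma^{-2})$. Our exponential curriculum follows this line. Our lower bound uses the randomly assigned chain of [8], with each link replaced by a block in the style of Nemirovski and Yudin [10]. Multi-distribution learning [11] and its trade-off between samples and rounds [12] are also close, but concern bounded convex losses or permit combinations of hypotheses.

**Nonconvex Optimization.** The trial uses the online-to-nonconvex conversion of [13] with online gradient descent [14]. Balancing descent against progress on a direction comes from accelerated methods [15], which extend to star-convex functions [16]. Correcting a direction with the gradient of a forgotten task appears in [17].

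## Appendix B. Proof of Theorem 2.1

The letters $m,n$ are local to this appendix. Fix integers $m,n\ge1$ with $nm^3\le M$.

**The instance.** Let $z_0=z_{0,n}$ be the first coordinate of $\theta$. Let $z_{j,i}$, for $1\le j\le m$ and $1\le i\le n$, be further coordinates at distinct uniformly random positions. Give each *stage* $j$ an independent uniformly random prompt $q_j$ as its owner. Define
$$P_{j,i}=\tfrac12(z_{j-1,n}-z_{j,i})-3-\tfrac in,$$
$$\psi_q=\max\Big\{-2,\ \ 1-\frac{z_0}{9m},\ \ \max_{j:\,q_j=q}\ \max_iP_{j,i}\Big\}.$$
Put $\delta=1/(4n)$. Let $F_q$ be the convolution of $\psi_q$, in these coordinates, with a smooth symmetric probability density supported on the $\delta$-ball. Then $F_q$ is smooth, convex and $1$-Lipschitz, and $\psi_q\le F_q\le\psi_q+\delta$.

Each prompt has one correct and one wrong response, with
$$\frac{d_q}{1-d_q}=\frac{\varepsilon}{1-\varepsilon}\,e^{F_q}.$$
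The pass rate is log-concave. The two scores are $(1-d_q)\nabla F_q$ and $-d_q\nabla F_q$, so (A1) holds. Since $F_q(0)\le5/4$, (A2) holds.

For (A3), put $\gamma'=4\gamma/\varepsilon$. Let $u$ equal $9m\gamma'$ at $z_0$, $(9m+2j)\gamma'$ at $z_{j,i}$, and zero elsewhere. Then
$$\|u\|^2\le2mn(11m\gamma')^2\le1,$$
and each nonconstant affine piece has slope $-\gamma'$ along $u$. If $q$ is medium, then $F_q\ge\log\frac{1-\varepsilon}{2-\varepsilon}>-1$. The constant piece is then inactive throughout the $\delta$-ball, so
$$\langle\nabla d_q,u\rangle=-d_q(1-d_q)\gamma'\le-\gamma.$$

Mastery forces every piece to be nonpositive. This gives $z_0\ge9m$ and $z_{j,n}\ge z_{j-1,n}-8$, and hence $z_{m,n}\ge1$.

**An ideal game.** Reveal the hidden positions in lexicographic order. Suppose $(j,i)$ is the first unrevealed one, so that stage $j$ is current. A query to $q_j$ reveals this position and the identity of $q_j$. Other queries reveal no position. Each query is then answered after deleting all pieces whose own position is still unrevealed. A free look counts as one query to $q_j$ and is answered in this way for all prompts.

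Call a parameter *clean* if it has absolute value at most $\delta$ at every position unrevealed when it is chosen. On the $\delta$-ball around a clean parameter:

- pieces of later stages are at most $2\delta-3<-2$;
- for $i'>i$, we have $P_{j,i'}-P_{j,i}\le2\delta-1/n<0$.

Thus ideal and true answers agree on clean queries.

In the ideal game, unrevealed positions are uniform among the unused coordinates. A parameter of norm at most $R$ has at most $R^2/\delta^2$ coordinates exceeding $\delta$ in absolute value. For large enough dimension, a union bound shows that all queries and the output are clean with probability at least $7/8$.

A clean output can master the prompts only if all stages are complete. It therefore suffices to show that the ideal game is completed with probability at most $1/4$ under each budget below. The success probability is then at most $3/8$ on average, and hence on some fixed instance.

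**The term $M$.** Take $m=1$ and $n=\lfloor M\rfloor$. Completion needs at least $n$ queries.

**The term $NM^{1/3}$.** Take $n=1$ and $m=\lfloor M^{1/3}\rfloor$. Until $q_j$ is queried in stage $j$, the answers do not depend on it. So the stage is completed within $N/8$ queries with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ fewer than $m/2$ stages are this quick. Completion then needs more than $mN/16$ queries.

**The term $NM/k^2$.** If $(4k)^3>M$, then $M/k^2<16M^{1/3}$ and the previous bound applies. Otherwise take $m=4k$ and $n=\lfloor M/m^3\rfloor$, and allow the free looks.

Call a stage *helped* if an epoch opens while it is current. At most $m/4$ stages are helped. Call a stage *quick* if it is completed unhelped within $nN/8$ queries.

When stage $j$ begins, the list then in force is independent of $q_j$. At most $N/8$ prompts occur $n$ or more times among its next $\lfloor nN/8\rfloor$ entries. So the stage is quick with probability at most $1/8$.

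With probability at least $3/4$, fewer than $m/2$ stages are quick. Completion then requires more than $m/4$ stages that are neither helped nor quick. These take more than
$$\frac{mnN}{32}\ge\frac{NM}{1024k^2}$$
queries. The largest of the three bounds is at least a third of their sum. ∎

## Appendix C. Proofs of Propositions 3.1 and 3.2

### C.1 Proof of Proposition 3.1

Let $D\sim\mathrm{Bin}(K,d)/K$ and $\eta=2e^{-5\beta}$. Hoeffding's inequality, Jensen's inequality and Hoeffding's lemma give
$$\Pr[|D-d|\ge\rho]\le\eta,\qquad e^{\beta d}\le\mathbb Ee^{\beta D}\le2e^{\beta d}.\tag{1}$$
For any function $h$ and $B\sim\mathrm{Bin}(K-1,d)$,
$$\frac{\partial}{\partial d}\mathbb Eh(D)=K\,\mathbb E\Big[h\Big(\frac{B+1}K\Big)-h\Big(\frac BK\Big)\Big].\tag{2}$$
Both arguments in (2) are within $1/K$ of $B/(K-1)$. By Hoeffding's inequality, both are within $\rho$ of $d$ with probability at least $1-\eta$.

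Admissibility and (A2) give $e^{\beta d_q(x)}\le\Phi(0)\le2Ne^{\beta(1-\varepsilon)}$. For large $C$, it follows that
$$3\varepsilon/4\le\ell_q\le1-3\varepsilon/4,\qquad8\rho\le\varepsilon/4.\tag{3}$$

**(a)** Accuracy and (1) give $\Phi(x)\le2eZ\le6Z$ and $Z\le e\Phi(x)+Ne^{3\varepsilon\beta/4}$. The failed stopping test gives $Z\ge e^{\varepsilon\beta-1}$. Hence $\Phi(x)/Z\ge(1-\mathrm{negl})/e\ge1/3$.

Removing the cap from $h_q$ turns $U$ into $\Phi/Z$. At a safe point, each cap binds with probability at most $\eta$, so the difference is at most $Ne^\beta\eta=\mathrm{negl}$. The point $x$ is safe because $d_q(x)<\ell_q+\rho$.

**(b)** By (1), each alarm at $x$ has probability at most $\eta$. A prompt with $d_q(\theta)\ge\ell_q+3\rho$ raises an alarm with probability at least $1-\eta$.

**(c)** By (2), both $\nabla U$ and $\nabla A$ are nonnegative combinations of the vectors $\nabla d_q$. Medium prompts contribute nonpositively to the inner products by (A3).

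For an easy or hard prompt, (3) shows that the alarm indicator is constant within $\rho$ of $d_q$. For a hard prompt, $h_q$ is constant there too. For an easy prompt, $h_q$ and its slope there are at most $\beta e^{1-\varepsilon\beta/4}$. So all coefficients of easy and hard prompts are negligible. Since $\|f\|\le3$ and $\|\nabla d_q\|\le1$, the first claim follows.

At a safe point there are no hard prompts, and easy prompts contribute negligibly to $U$. For a medium prompt, the cap is inactive within $\rho$ of $d_q$. By (1) and (2),
$$\frac{\partial}{\partial d_q}\mathbb Eh_q(D_q)\ge(1-\eta)\beta e^{\beta(d_q-\ell_q)-1}\ge2e^{\beta(d_q-\ell_q)}\ge\mathbb Eh_q(D_q).$$
Multiply by $\mu(q)$, apply (A3), and sum over medium prompts. ∎

### C.2 Proof of Proposition 3.2

Along the trial, $\alpha x(t)$ is a convex combination of $\alpha x$ and the vectors $v+w_i$. Hence $\alpha\|x(t)\|\le2$ and $\|\dot x(t)\|\le4$. Since $T\ge1$, we have $\Delta\le10^{-4}b^2/(1600K)^2$. Consequently,
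$$\text{within one step, each }d_q\text{ changes by at most }\rho\text{, and }U\text{ by at most }b^2/2.\tag{4}$$

**Step 1: the trial.** Write $w(t)=w_i$ during step $i$, and put
$$J_j=\int_0^{j\Delta}\nabla V(x(t))\,dt,\qquad\nu=TS/\sqrt n.$$
Our choice of $n$ gives $b\nu\le1/100$.

Let $\tau=b/(S\sqrt n)$. For any $\|w^*\|\le b$, telescoping $\|w_i-w^*\|^2$ gives
$$\sum_{i\le j}\langle g_i,w_i-w^*\rangle\le\frac{b^2}{2\tau}+\frac\tau2\sum_{i\le n}\|g_i\|^2.$$
After multiplication by $\Delta$, the right side has expectation at most $b\nu$.

The differences $\int_0^{j\Delta}\langle\nabla V,w\rangle\,dt-\Delta\sum_{i\le j}\langle g_i,w_i\rangle$ form a martingale with final second moment at most $b^2\nu^2$. By Doob's inequality, its largest absolute value has expectation at most $2b\nu$.

Choose $w^*$ of norm $b$ opposite to $\hat J_j$. We obtain a random variable $R_1\ge0$ with $\mathbb ER_1\le3b\nu$ such that, for all $j$ simultaneously,
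$$\int_0^{j\Delta}\langle\nabla V,w\rangle\,dt\le-b\|\hat J_j\|+R_1.\tag{5}$$

For the analysis, draw the second copy $g'_i$ of every $g_i$. Revealing the two copies together shows that $\hat J'_j-\hat J_j$ is a martingale with final second moment at most $2\nu^2$. So $R_2=\max_j\|\hat J'_j-\hat J_j\|^2$ satisfies $\mathbb ER_2\le8\nu^2$.

**Step 2: the review.** Call a step *productive* if $x(t)$ is safe and $U(x(t))\ge1/4$ throughout it. Let $G$ be the event that:

- every probe has an accurate sweep and $|\hat y_i-y_i|\le1/2$;
- if fewer than half the steps are productive, at least one of the $\beta$ random indices belongs to an unproductive step.

There are $O(\beta)$ probes. Hoeffding's inequality and (1) bound each probe's failure probability by $4e^{-\beta}+N\eta$. The second condition fails with probability at most $2^{-\beta}$. Thus $\Pr(G)=1-\mathrm{negl}$. Neither $G$ nor the review's decision uses the second copy. In Steps 3 and 4, assume $G$.

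**Step 3: a move improves the policy.** In rule 1, accuracy and (4) give
$$-3\le y_j<-3/2.\tag{6}$$
If $j$ is not flagged, $x_j$ is safe. Proposition 3.1(a) yields
$$\Phi(x_j)/Z\le U(x)-\tfrac32b^2+\mathrm{negl}\le\Phi(x)/Z-b^2.$$
Since $\Phi(x)/Z\le6$, a move decreases $W$ by at least $b^2/3$.

**Step 4: a correction identifies an error in the momentum.** We claim that every correction satisfies
$$V(x_j)-V(x)-\int_0^{j\Delta}\langle\nabla V,f\rangle\,dt\ge1.\tag{7}$$

Under rule 1 or 2, $j$ is flagged and $y_j\ge-3$. Some prompt has $d_q(x_j)>\ell_q+3\rho$. By Proposition 3.1(b), $V(x_j)-V(x)\ge-3+8-\mathrm{negl}$. By part (c), the integral is at most $\mathrm{negl}$. This proves (7) in these cases.

Under rule 3, each probed index has $y_i\ge-5/2$ and $d_q(x_i)<\ell_q+5\rho$ for all $q$. By (4), its whole step is safe and has
$$U\ge1/3-3b^2-\mathrm{negl}\ge1/4.$$
All probed steps are therefore productive, so by $G$ at least half of all steps are productive. Part (c) gives
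$$\int_0^T\langle\nabla V,f\rangle\,dt\le-\frac{\gamma}{4b^2}\cdot\frac T2+\mathrm{negl}=-8+\mathrm{negl}.$$
Also $V(x_n)-V(x)\ge-5/2-\mathrm{negl}$. This proves (7).

Now write $\dot x=(v-u)+w+f$. The chain rule, (5) and (7) give
$$\langle J_j,v-u\rangle\ge b\|\hat J_j\|+1-R_1.\tag{8}$$

**Step 5: the correction reduces that error.** The definition of $\lambda$ gives
$$\lambda\le b^2,\qquad\lambda\|\hat J_j\|\le b,\qquad\lambda(b\|\hat J_j\|+1)\ge b^2.$$
Projection onto the unit ball does not increase distance to $u$. Using $\frac12\|\hat J'_j\|^2\le\frac34\|\hat J_j\|^2+\frac32R_2$, a correction therefore has
$$W'-W\le-\lambda\langle\hat J'_j,v-u\rangle+\tfrac34b^2+\tfrac32b^4R_2.$$
Given the trial and review, $\hat J'_j$ has mean $J_j$. By (8), on $G$ the conditional mean of $W'-W$ is at most the conditional mean of
$$-b^2/4+b^2R_1+\tfrac32b^4R_2.$$
By Step 3, the same bound holds for a move. Since $R_1,R_2\ge0$,
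$$\mathbb E[(W'-W)\mathbf 1_G]\le-\frac{b^2}4\Pr(G)+b^2\big(3b\nu+12b^2\nu^2\big)\le-\frac{b^2}5.\qquad∎$$

## Appendix D. Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** Allow $k_0=\lceil200\beta/b^2\rceil$ training epochs. Say that a *fault* occurs if an event $G$ fails, or if the initial sweep or a closing sweep is inaccurate. The probability of any fault is negligible. Until a fault occurs, every training epoch starts admissibly, and any output masters the prompts.

Let $\mathcal A_e$ be the event that training epoch $e$ starts with no earlier fault. We always have $W\ge0$, and initially $W\le4\beta$. Summing Proposition 3.2 up to the first fault gives
$$\frac{b^2}5\sum_{e\le k_0}\Pr(\mathcal A_e)\le4\beta.$$
The events $\mathcal A_e$ decrease, so $\Pr(\mathcal A_{k_0})\le1/10$. MARC therefore succeeds with probability at least $9/10-\mathrm{negl}$.

Each epoch's list can be written in advance. Draw all prompts from $\mu$ and all audit coins at its start. Reserve the maximum number of probes, a full second copy of the trial, and the closing sweep, and fill unused entries with dummy rollouts. Counting the initial sweep as one epoch, there are at most $k_0+1\le201\beta/b^2$ epochs. All parameters have norm at most $4Tk_0=O(\beta/\gamma)$.

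The expected number of rollouts in one epoch is
$$O\big(nK+nb^4NK+\beta NK+\beta^2K/b^4\big).$$
Since $n=O(K^2b^2/\gamma^2)$ and $b^6\ge\gamma^2$, this is $O(K^3(b^2+Nb^6)/\gamma^2)$. Multiplying by $k_0$ gives the stated bound in expectation. Cutting off at ten times that bound adds at most $1/10$ to the failure probability. ∎

**Proof of Theorem 4.2.** The lower bound is Theorem 2.1.

For the upper bound, first suppose $201\beta/k\le1/64$. Apply Theorem 4.1 with $b^2=\max\{\gamma^{2/3},\,201\beta/k\}$. It uses at most $k$ epochs and
$$O\Big(\beta^{12}\big(N\gamma^{-2}k^{-2}+N\gamma^{-2/3}+\gamma^{-2}\big)\Big)$$
rollouts.

Otherwise $k=O(\beta)$. Run MARC with $b=1/8$ on a single list of consecutive sweeps. Whenever it requests one group, spend a whole sweep and discard the other prompts. It requests $O(\beta K^2/\gamma^2)$ groups and sweeps in total. This uses one epoch and $O(\beta^{10}N/\gamma^2)=O(\beta^{12}N/(\gamma^2k^2))$ rollouts. ∎

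## Appendix E. Full Algorithm

**Input:** $N,\varepsilon,\gamma,\alpha,b$.

1. Set $x=v=0$ and sweep at $x$.
2. Repeat at most $k_0$ times, within the rollout budget:
   1. If $\max_q\hat d_q\le\varepsilon-\rho$, output $x$.
   2. Freeze $\ell_q$ and $\mu$, and write the epoch's list.
   3. Run the $n$-step trial, auditing each step with probability $b^4$.
   4. Review the path, then move $x$ or correct $v$ as in Section 3.3.
   5. Sweep at $x$ to obtain new estimates $\hat d_q$.
3. Output $x$.
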